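\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\e}{\bm{e}}
\newcommand{\one}{\bm{1}}
\newcommand{\Omeg}{\bm{\Omega}}
\newcommand{\omeg}{\bm{\omega}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A SHORT PROOF THAT\\ COSPARSE PROJECTION IS NP-HARD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tillmann, Gribonval and Pfetsch showed that projecting onto the
$k$-cosparse vectors of a matrix $\Omeg$ is strongly \NP-hard, even if
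the point to be projected is a coordinate vector and all entries of
$\Omeg$ are $\pm1$. We prove this theorem in full by a direct reduction
from \textsc{Exact Cover}. One explicit matrix and one counting argument
cover both classes of coefficients and all norms in the theorem. No
hardness result for unsatisfied linear equations is needed.
\end{abstract}

\section{Introduction}

Compressed sensing seeks to recover a structured signal from few linear
measurements. Classically, the signal itself has few nonzero entries. In
the \emph{cosparse analysis model}~\cite{NDEG}, the signal $\z$ satisfies
instead
\[
  \norm{\Omeg\z}_0\le k,
\]
where $\Omeg$ is a given matrix and $\norm{\cdot}_0$ counts nonzero
entries. Following~\cite{TGP}, we call such vectors \emph{$k$-cosparse}.
Recovery algorithms modeled on iterative hard thresholding must repeatedly
find a nearest, or almost nearest, $k$-cosparse vector to a given
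point~\cite{GNEGD}.

Tillmann, Gribonval and Pfetsch~\cite{TGP} proved that finding a nearest
one is strongly \NP-hard. Their proof, the only one of the full theorem
that we know of, passes through the problem \textsc{MinULR}$_0^=$: does
some \emph{nonzero} vector violate at most $k$ equations of a given
homogeneous linear system? They import two results of Amaldi and
Kann~\cite{AK}, the hardness of this problem for ternary coefficients
$\{-1,0,1\}$ and its extension to bipolar coefficients $\{-1,1\}$. They
then reduce it to a family of projection problems, one for each
coordinate, which they analyze by a perturbation argument with several
cases.

This note replaces the whole chain, including the imported results, by a
single reduction. The point is that the objective function can distinguish
one coordinate: a vector at distance less than $1$ from
$\e_1=(1,0,\dots,0)$ has a nonzero first entry. Using that entry as the
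right-hand side of a linear system, we never have to control the other
nonzero solutions of a homogeneous system.

The ingredients have earlier sources. Projecting a coordinate vector,
comparing the distance with $1$, and rescaling a feasible vector are ideas
of~\cite{TGP}. We encode an exact cover by adding the conflicting equations
$x_j=0$ and $x_j=1$ to $\A\x=\one$. To our recollection, this encoding and
its homogenization by an extra variable go back to~\cite{AK}; the encoding
is also used by Price, Silwal and Zhou~\cite[Appendix~A]{PSZ}. Turning a
$0/1$ matrix into a $\pm1$ matrix with one more row and column is a
classical device from the study of maximal determinants, see,
e.g.,~\cite{W}. Our contribution is to combine these so that one count
enforces the covering equations, makes the variables binary, and justifies
the passage to $\pm1$ entries.

\section{Hardness of Cosparse Projection}

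We prove the following result, which is Theorem~1 of~\cite{TGP}.

\begin{theorem}\label{thm:main}
Fix an integer $p>1$ and put $q=p$, or let $p=\infty$ and $q=1$. The
problem
\begin{equation}\label{eq:proj}
  \min_{\z\in\R^n}\,\{\,\norm{\omeg-\z}_p^q \,:\, \norm{\Omeg\z}_0\le k\,\},
  \tag{$k$-CoSP$_p$}
\end{equation}
whose input consists of $\Omeg\in\Q^{r\times n}$ with $r>n$,
$\omeg\in\Q^n$ and a positive integer $k$, is strongly \NP-hard. It
remains so if $\omeg=\e_1$ and $\Omeg$ is required to be ternary, or to be
bipolar.
\end{theorem}

\begin{remark}
Bipolar matrices are ternary, so only the bipolar case needs a proof. The
feasible set is a finite union of linear subspaces. Hence it contains $0$,
it is closed under scaling, and the minimum is attained.
\end{remark}

The only outside result we use concerns one of Karp's original problems.

\begin{theorem}[\textsc{Exact Cover}, \cite{K}]\label{thm:karp}
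Given $\A\in\{0,1\}^{m\times k}$ with $m,k\ge1$, it is \NP-complete to
decide whether $\A\x=\one$ has a solution $\x\in\{0,1\}^k$.
\end{theorem}

We call such an $\x$ an \emph{exact cover}. Throughout, $\one$ and
$\bm J$ are all-ones vectors and matrices of suitable sizes, and $\bm I$
is the $k\times k$ identity matrix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\A\in\{0,1\}^{m\times k}$, take its number of columns $k$ as the
sparsity bound, and let $n=k+2$ and $\omeg=\e_1$. For
$\z=(t,\x,y)\in\R\times\R^k\times\R$, write $s=t-\one^\top\x+y$. Let
$\Omeg$ be the block matrix in
\begin{equation}\label{eq:matrix}
  \Omeg\z=
  \begin{pmatrix}
    \phantom{-}\one & 2\bm I-\bm J & \one\\
    -\one           & 2\bm I-\bm J & \one\\
    -\one           & 2\A-\bm J    & \one\\
    \phantom{-}1    & -\one^\top   & 1
  \end{pmatrix}
  \begin{pmatrix} t\\ \x\\ y\end{pmatrix}
  =
  \left(\begin{array}{l}
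    s\one+2\x\\
    s\one+2(\x-t\one)\\
    s\one+2(\A\x-t\one)\\
    s
  \end{array}\right).
\end{equation}
It is bipolar and has $r=2k+m+1>n$ rows. We show that the optimal value
of~\eqref{eq:proj} is less than $1$ exactly when an exact cover exists.
\begin{enumerate}
\item Let $\z$ be feasible with $\norm{\e_1-\z}_p<1$. Then $\abs{1-t}<1$,
  so $t\ne0$. Dividing by $t$, we obtain a feasible vector with $t=1$.
  For each $j=1,\dots,k$, the $j$-th entries of the first two blocks
  of~\eqref{eq:matrix} now differ by $2$, so at least one of them is
  nonzero. These pairs use up all $k$ permitted nonzeros. Hence each pair
  contains a zero, and the last two blocks vanish. The last block gives
  $s=0$, the pairs then give $\x\in\{0,1\}^k$, and the third block gives
  $\A\x=\one$.

\item Let $\x$ be an exact cover. The vector $\w=(1,\x,\one^\top\x-1)$ has
  $s=0$, so $\Omeg\w=2(\x,\x-\one,\bm0,0)$ has exactly $k$ nonzero
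  entries. Thus $\z=\w/\norm{\w}_2^2$ is feasible. Since $p\ge2$ and
  $\e_1^\top\w=1$,
  \[
    \norm{\e_1-\z}_p^2\le\norm{\e_1-\z}_2^2=1-\frac1{\norm{\w}_2^2}<1.
  \]
\end{enumerate}
The instance is built in polynomial time, and the only numbers in it are
$0$, $\pm1$ and $k<n$. Strong \NP-hardness therefore follows from
Theorem~\ref{thm:karp}.
\end{proof}

The rest of this section consists of comments and by-products, none of
which is needed for Theorem~\ref{thm:main}.

\begin{remark}
The proof bypasses the hardness of \textsc{MinULR}$_0^=$ altogether. For
example, if every column of $\A$ has three ones, then $\z=(0,\e_j,1)$
satisfies $\norm{\Omeg\z}_0=5$. So for $k\ge5$ there are nonzero feasible
vectors whether or not an exact cover exists. A reduction to
\textsc{MinULR}$_0^=$ would have to eliminate such vectors. Here they are
harmless, because their distance from $\e_1$ is at least $1$.
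\end{remark}

\begin{remark}
Our reduction is a Karp reduction, and it produces the same instance for
all $p$. In~\cite{TGP}, the restriction to a coordinate vector and the
case $p=\infty$ are obtained by a Turing reduction.
\end{remark}

Part~1 of the proof uses the objective only to obtain $t\ne0$. It
therefore shows:
\begin{equation}\label{eq:no}
  \text{if there is no exact cover, every feasible vector has $t=0$.}
\end{equation}
Hence the first entry of any minimizer reveals whether an exact cover
exists, and computing a minimizer is strongly \NP-hard
\cite[Corollary~1]{TGP}. Repeating columns extends this to approximate
minimizers.

\begin{corollary}\label{cor:approx}
Let $p,q$ be as in Theorem~\ref{thm:main}, and fix an integer $C\ge1$. It
is strongly \NP-hard to find a feasible point of~\eqref{eq:proj} whose
objective value is at most $C$ times the optimum, even for $\omeg=\e_1$
and bipolar $\Omeg$ with $r>n$.
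\end{corollary}

\begin{proof}
Write the matrix in~\eqref{eq:matrix} as $\Omeg=(\bm a,\B)$, where $\bm a$
is its first column, and let $L=C^2n^2$. Form $\Omeg'=(\bm a,\B,\dots,\B)$
with $L$ copies of $\B$, and repeat its last row until it has more rows
than columns. Keep the bound $k$. Then $\Omeg'(t,\uu_1,\dots,\uu_L)$ equals
$\Omeg(t,\sum_i\uu_i)$ followed by copies of its last entry $s$. In
particular, \eqref{eq:no} holds for $\Omeg'$ too.

If an exact cover exists, write $\w=(1,\uu)$ in part~2, so that
$\norm{\uu}_2^2\le k+k^2<n^2$. Since $s=0$ for $\w$, the vector
$(1,\uu/L,\dots,\uu/L)$ is feasible for $\Omeg'$. Its $\ell_p$-distance
from $\e_1$ is at most $\norm{\uu}_2/\sqrt L<1/C$, so the optimum is less
than $1/C$. Every $C$-approximate solution then has value less than $1$,
and hence $t\ne0$. Testing whether $t\ne0$ thus decides
\textsc{Exact Cover}.
\end{proof}

\begin{remark}\label{rem:smallp}
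For $0<p\le1$, projecting $\e_1$ is trivial when $\Omeg$ is ternary.
Indeed, if $\e_1$ is infeasible and $\z$ is feasible, some row
$\bm\rho^\top$ of $\Omeg$ vanishes on $\z$ but not on $\e_1$, whence
\[
  1=\abs{\bm\rho^\top(\e_1-\z)}\le\norm{\e_1-\z}_1\le\norm{\e_1-\z}_p .
\]
So $\e_1$ or $0$ is optimal, and the hypothesis $p>1$ cannot be dropped
from the restricted statement in Theorem~\ref{thm:main} unless
\textsf{P}$\,=\,$\NP.

With larger entries, deciding whether the distance is less than $1$ is
strongly \NP-hard for each fixed $p\in(0,1]$. In the notation above, use
the matrix $(\bm a,M\B)$ with $M=n^{1+\lceil1/p\rceil}$. Rescaling columns
preserves~\eqref{eq:no}, and an exact cover gives the feasible vector
$(1,\uu/M)$ at distance $\norm{\uu}_p/M<n^{1+1/p}/M\le1$ from $\e_1$.
\end{remark}

\section{Conclusions}

The strong \NP-hardness of cosparse projection, with all the restrictions
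of~\cite{TGP}, follows from \textsc{Exact Cover} by counting the nonzero
entries in~\eqref{eq:matrix} and projecting $\e_1$ orthogonally onto one
line.

The same matrix also bears on two questions raised in~\cite{TGP}.
Remark~\ref{rem:smallp} treats the range $0<p\le1$.
Corollary~\ref{cor:approx} excludes constant-factor approximation: unless
\textsf{P}$\,=\,$\NP, no polynomial-time procedure gives near-optimal
projections in the sense of \cite[Definition~4.1]{GNEGD} with one constant
for all operators and cosparsity levels. The reduction says nothing about
particular structured operators, such as two-dimensional finite
differences.

\end{document}
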